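# Tight Time and Query Bounds for Implicit Stochastic Convex Dynamic Programs and for the Nonlinear Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an implicit stochastic dynamic program (DP), each random variable is accessible only through queries to its cumulative distribution function (CDF). We ask how many queries are needed, and whether solving the program takes longer than making them. For convex DPs with $T$ periods and relative error $\epsilon$, Halman's scheme makes about $T^2/\epsilon$ queries and takes about $T^3/\epsilon^2$ time. We show that, for algorithms that never err, the query complexity and the time complexity are both $T^{3/2}/\epsilon$ up to logarithmic factors. If a small probability of error is allowed, the optimal exponent of $1/\epsilon$ drops to $2/3$. For the nonlinear newsvendor problem we reduce the time from $1/\epsilon^2$ to the optimal $1/\epsilon$. The error-free schemes are Las Vegas algorithms, and can be made deterministic at an arbitrarily small loss in the exponent.

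**Keywords:** Approximation algorithms, inventory control, query complexity, $K$-approximation sets and functions.

## 1 Introduction

**Nonlinear newsvendor problem (NNV).** A vendor orders $x$ units and then observes an integer demand $D\in[0,U]$. The ordering, holding and lost-sales costs $c,h,b$ are nonnegative and nondecreasing, and $h,b$ vanish at nonpositive arguments. The goal is to find
$$z^*=\min_{x\ge0}\ \{c(x)+E[h(x-D)+b(D-x)]\}.$$
The costs and the CDF $F$ of $D$ are given by value oracles. As in [Hal20], we call $\gamma>0$ a *bound on the CDF* if $F$ takes no value in $(0,\gamma)\cup(1-\gamma,1)$. For NNV, $M$ bounds the ratio between the largest and the smallest positive value of each cost function.

**Implicit stochastic convex DPs.** In period $t=1,\dots,T$ a controller sees an integer state $I\in\mathcal S_t$ and picks an integer action $x\in\mathcal A_t(I)$. It pays $g_t(I,x,D_t)$ and moves to the state $f_t(I,x,D_t)$. The $D_t$ are independent and are given by CDF oracles. The optimal value is $z^*=z_1(I_1)$, where $z_{T+1}=g_{T+1}$ and
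$$z_t(I)=\min_{x\in\mathcal A_t(I)}E\big[g_t(I,x,D_t)+z_{t+1}(f_t(I,x,D_t))\big].\tag{1}$$
In a *convex* DP the transitions are linear and the costs are sums of univariate convex functions with values in $[0,M]$. Condition 1 in Section 4 gives the details. Examples are cash management and capacitated inventory control with convex costs.

**Approximation schemes.** An algorithm *$\epsilon$-solves* a DP, for $0<\epsilon<1$, if it returns a number $v$ and a policy of expected cost at most $v$ such that
$$z^*\le v\le z^*+\epsilon\max\{z^*,1\}.\tag{2}$$
Once the costs are scaled so that $z^*\ge1$, this is the guarantee of a fully polynomial time approximation scheme (FPTAS). See the remark in Section 4. A *Las Vegas* algorithm is randomized but always correct. A *Monte Carlo* algorithm is correct with probability at least $2/3$.

**The question.** Halman [Hal20] gave FPTASs for both problems. Up to logarithms, his convex DP scheme makes $T^2/\epsilon$ queries and takes $T^3/\epsilon^2$ time. His NNV scheme makes $1/\epsilon$ queries and takes $1/\epsilon^2$ time. The point of the implicit model is that most of the input is never read. How much of it has to be read, and does computing cost more than reading?

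### 1.1 Our results

Oracle calls and arithmetic operations take unit time. We assume $M\ge1$, let $U$ bound the integers in the instance, and put $L=\log(2M/\gamma)$. The notation $\tilde O$ hides powers of the logarithms of $T$, $U$, $L$ and the accuracy parameters.

A time bound that contains the letter $\delta$ makes two claims. For $\delta=0$ it bounds the expected time of a Las Vegas algorithm. For each fixed $0<\delta\le1/2$ it bounds the time of a deterministic algorithm, with hidden factors that depend on $\delta$.

**Theorem 1.1.** *An implicit stochastic DP satisfying Condition 1 can be $\epsilon$-solved in time $\tilde O(L^2T^{3/2+\delta}/\epsilon)$, using $\tilde O(L^2T^{3/2}/\epsilon)$ oracle calls.*

The dependence on $T$ and $\epsilon$ is thus the square root of the previous one. The same saving is possible for NNV, whose objective is neither convex nor monotone.

**Theorem 1.2.** *For NNV, a number $v\le(1+\epsilon)z^*$ and an order quantity of expected cost at most $v$ can be computed in time $\tilde O(L^2/\epsilon^{1+\delta})$.*

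Convex DPs can be solved faster still if errors are tolerated, or if the distributions are listed.

**Theorem 1.3.** *Consider a DP satisfying Condition 1.*

*(i) A Monte Carlo algorithm $\epsilon$-solves it in time $\tilde O\big(L^2(T^{4/3}\epsilon^{-2/3}+T^{3/2}\epsilon^{-1/2})\big)$.*

*(ii) If the distributions are given as lists of total length $s$, it can be $\epsilon$-solved in time $\tilde O\big(s+L^2T(T/\epsilon)^{1/2+\delta}\big)$.*

The last theorem shows that the exponents in Theorems 1.1 and 1.2 are optimal, as is the exponent $2/3$ in Theorem 1.3(i). It also shows that the monotone DPs of [Hal20] allow no such saving.

**Theorem 1.4.** *Let $\epsilon$ be smaller than an absolute constant, and let $T\ge1$. Computing a number $v$ that satisfies (2) requires*

*(i) $\Omega(T^{3/2}/\epsilon)$ CDF queries for convex DPs, by deterministic or Las Vegas algorithms;*

*(ii) $\Omega(T\epsilon^{-2/3})$ CDF queries for convex DPs, by Monte Carlo algorithms;*

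*(iii) $\Omega(1/\epsilon)$ oracle calls for NNV, and $\Omega(1/\epsilon^2)$ for two-period monotone DPs, even by Monte Carlo algorithms.*

*In all the hard instances $U$, $M$ and $1/\gamma$ are polynomial in $T/\epsilon$.*

**Technique used.** Existing schemes allow each period a relative error of $\epsilon/T$ in the distribution. We replace $D_t$ by a short explicit distribution $D_t'$ such that
$$|E\varphi(D_t)-E\varphi(D_t')|\le\rho\,E|\varphi(D_t)|$$
for every convex $\varphi$, including those that change sign. A constant can therefore be subtracted from $\varphi$, so the error depends on how much the cost-to-go fluctuates and not on how large it is. A potential function argument shows that these errors accumulate like $\rho\sqrt T$, even when they all have the same sign.

The second ingredient computes an entire function $x\mapsto E\varphi(x-D)$ in time almost linear in the number of pieces needed to describe it. For relative error $\eta$, this number is about $1/\eta$ if $\varphi$ is monotone and $1/\sqrt\eta$ if $\varphi$ is convex.

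### 1.2 Relevance to existing literature

**Frameworks for stochastic DPs.** The method of $K$-approximation sets comes from [HKM+09, HKL+14]. It was applied to CDF oracles in [HOS12, Hal20], accelerated for explicit convex DPs in [HNO15], and extended to multidimensional actions in [HN19]. Exponential query bounds for *exact* computation appear in [HOS12, Hal20]. We know of no earlier lower bound for the implicit model that is superlinear in $T$. Table 1 compares the bounds.

| Problem | Earlier time | This paper | Lower bound |
|---|---|---|---|
| NNV | $\epsilon^{-2}$ [Hal20] | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Implicit convex DP, no errors | $T^3\epsilon^{-2}$ [Hal20] | $T^{3/2}\epsilon^{-1}$ | $T^{3/2}\epsilon^{-1}$ |
| Implicit convex DP, Monte Carlo | $T^3\epsilon^{-2}$ [Hal20] | $T^{4/3}\epsilon^{-2/3}+T^{3/2}\epsilon^{-1/2}$ | $T\epsilon^{-2/3}$ |
| Explicit convex DP, $n$ scenarios per period | $nT^2\epsilon^{-1}$ [HNO15] | $nT+T^{3/2}\epsilon^{-1/2}$ | – |

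*Table 1: All logarithmic factors, including $L$, are suppressed, and $\delta=0$.*

**Approximate convolution.** Proposition 3.1 is a variant of the popular-sums theorem of Fischer, Jin and Xu [FJX25, Thm. 1.9]. Its proof uses the Count-Min idea [CM05] and a greedy choice of primes as in [CL15]. Turning an inequality into logarithmically many equalities is also a known device [VW13].

Approximate convolutions of CDFs are central to counting knapsack solutions [GMW18, FJ25, JPS26]. In that setting, [CMMZ26] answers batches of CDF-type queries in near-linear time by a randomized Fourier method. The monotone case of Theorem 3.4 is therefore close to known techniques. We give a full proof because we need an error-free guarantee at every point, as well as the convex case.

**Numerical analysis and error propagation.** The rates $\epsilon^{-1}$ and $\epsilon^{-2/3}$ for integrating a single monotone function are due to Kiefer [Kie57] and Novak [Nov92]. Section 5.1 uses their quadrature ideas inside each cell. The $1/\sqrt\eta$ rate for piecewise linear approximation of convex functions is classical [Rot92], and approximation sets for slopes appear in [HNO15]. The second-order accounting of errors in Section 5.2 is analogous to advanced composition in differential privacy [DRV10].

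### 1.3 Our contribution

The main contribution is the matching pair of bounds in Theorems 1.1 and 1.4(i). The upper bound rests on a notion of closeness between distributions that is cheap to achieve with a CDF oracle (Proposition 5.2). Closeness degrades only by a factor of about $\sqrt T$ along a convex DP (Proposition 5.4). The fast expectation step then turns this query bound into a time bound.

**Preliminaries.** Intervals of states, actions and demands consist of integers. A function on such an interval is *convex* if $\Delta\varphi(x)=\varphi(x+1)-\varphi(x)$ is nondecreasing. A function $\hat\varphi$ is a *$K$-approximation* of $\varphi$ if $\varphi\le\hat\varphi\le K\varphi$.

A *measure* is a nonnegative, finitely supported function on $\mathbb Z$, stored as a sorted list of atoms. Its mass is $\|\mu\|$, and $*$ denotes convolution. Put
$$\mu^{[0]}(x)=\sum_{u\le x}\mu(u),\qquad \mu^{[1]}(x)=\sum_u\mu(u)(x-u)^+ .$$
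Then $\Delta\mu^{[1]}=\mu^{[0]}$, and $(\mu*\nu)^{[r]}(x)=\sum_v\nu(v)\mu^{[r]}(x-v)$ for $r\in\{0,1\}$. We take $0^0=1$.

Let $\alpha$ be a probability measure on $[p,p+w]$. An *$n$-net* for $\alpha$ is a subset of this interval that contains both endpoints and has the following property. If $y<y'$ are consecutive in it and $y'>y+1$, then $y'-y\le w/n$, and $\alpha$ has mass at most $1/n$ strictly between $y$ and $y'$. The quantiles of orders $i/n$, the endpoints, and a grid of spacing $\max\{1,\lfloor w/n\rfloor\}$ form an $n$-net of size $O(n)$.

## 2 Impossibility results

**Proof.** (of Theorem 1.4) For (i) and (ii), take a program with one action, $I_1=0$, $f_t=I+d$, no running costs, and $g_{T+1}(I)=I^+$.

Fix $k\ge2$ and put $\gamma=1/(2k+1)$, so that $k\gamma\ge1/3$. Let $X_1,\dots,X_T$ be independent and uniform on $[-k,k]$. For an array $\omega=(\omega_{t,j})$ with entries in $\{-1,0,1\}$, let
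$$D_t=2X_t+\omega_{t,X_t},\qquad S=\sum_tD_t,\qquad z(\omega)=ES^+ .$$
Then $\gamma$ is a bound on every CDF, and the answer to a CDF query depends on at most one entry of $\omega$.

Suppose that $\omega$ is zero, or consists of independent uniform signs. Averaged over $\omega$, the $D_t$ are independent, symmetric and bounded by $1/\gamma$. By the Jensen and Cauchy–Schwarz inequalities,
$$1\le\gamma k(k+1)=E(2X_1)^+\le Ez(\omega)\le\sqrt T/(2\gamma).\tag{3}$$
Obtain $\omega'$ by raising some entries with $j\ge1$, independently across periods, and define $D_t'$ and $S'$ accordingly. Then $D_t'\ge D_t$, with equality unless $D_t>0$. Hence $(S')^+-S^+\ge\sum_t(D_t'-D_t)\mathbf 1[S-D_t\ge0]$. By symmetry,
$$Ez(\omega')-Ez(\omega)\ge\frac\gamma2\sum_{t,j}E(\omega'_{t,j}-\omega_{t,j}).\tag{4}$$

(i) Take the largest $k$ with $2k+1<\sqrt T/(6\epsilon)$. Suppose some run on $\omega=0$ stops after at most $Tk/2$ queries. Let $\omega'$ be $1$ on the unread entries with $j\ge1$, and $0$ elsewhere. The same run can occur on $\omega'$. By (3) and (4), $z(\omega')-z(0)\ge T/12>\epsilon z(0)$, so the output is wrong on one of the two instances.

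(ii) Take the largest $k$ with $\epsilon\le\gamma^{3/2}$. Put $\Lambda=\sqrt{T\gamma}$ and $\tau=60\sqrt{\gamma/T}$. For small $\epsilon$ we have $\tau\le1/2$. Under the prior $P_0$ the entries are independent uniform signs. The prior $P_1$ is the same, except that the signs with $j\ge1$ have mean $\tau$.

Let $m_i$ be the mean of $z(\omega)$ under $P_i$. By (4), $m_1-m_0\ge10\Lambda$. By (3), $\epsilon m_0\le\Lambda/2$. Each of the $T/\gamma$ signs changes $z$ by at most $2\gamma$, so the Efron–Stein inequality bounds the variance of $z$ by $\Lambda^2$ under either prior.

By Chebyshev's inequality, a Monte Carlo algorithm returns $v\le(1+\epsilon)(m_0+4\Lambda)<m_0+6\Lambda$ with probability at least $\frac23\cdot\frac{15}{16}=\frac58$ under $P_0$. It returns $v\ge m_0+6\Lambda$ with probability at least $\frac58$ under $P_1$. Each query adds $O(\tau^2)$ to the relative entropy between the two transcripts. Pinsker's inequality therefore forces $\Omega(\tau^{-2})=\Omega(T\epsilon^{-2/3})$ queries.

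(iii) Let $n=\lfloor1/(5\epsilon)\rfloor$. Deciding whether one of $N$ locations is marked takes $\Omega(N)$ queries. For NNV we use the instance of [Hal20, Prop. A.3]. The demand is $n$ and all costs are linear with slope 1, except that $c$ may be lowered by 1 at one point of $[1,n]$. The optimum is $n$ or $n-1$, and $v$ tells which.

For monotone DPs, take two periods with actions in $[0,n]$ and $f_t=x$. Let $g_1=2(n-x)$, $g_2=2(I+n-x)+1$ and $g_3=2I$. Every policy costs $4n+1$. Lowering $g_2$ by 1 at any one of the $(n+1)^2$ pairs $(I,x)$ keeps the DP increasing in the sense of [Hal20, Cond. 7(i)], and makes the optimum $4n$. Again $v$ tells the cases apart. ∎

## 3 Fast expectations and an FPTAS for NNV

We first estimate single atoms of a convolution. We then estimate its cumulative functions with additive error, and finally with relative error.

**Proposition 3.1** (cf. [FJX25]). *Let $\alpha,\beta$ be measures on $[0,U]$ with $O(n)$ atoms. The values of $\alpha*\beta$ at $O(n)$ given points of $[0,2U]$ can be computed within $\|\alpha\|\|\beta\|/n$ in time $\tilde O(n^{1+\delta})$.*

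**Proof.** Normalize both masses to 1. Let $c_m(x)$ be the mass that $\alpha*\beta$ gives to the residue class of $x$ modulo $m$. One cyclic convolution computes all of $c_m$ in time $\tilde O(m)$. The error $e_m(x)=c_m(x)-(\alpha*\beta)(x)$ lies in $[0,1]$.

A nonzero integer of absolute value at most $2U$ has at most $\ell=\lceil\log 2U\rceil$ prime divisors. So for every set $P$ of primes,
$$\frac1{|P|}\sum_{p\in P}e_{\operatorname{lcm}(m,p)}(x)\le\frac{\ell}{|P|}\,e_m(x).\tag{5}$$
If $p$ ranges over the first $2\ell$ primes, (5) shows that $c_m(x)-\min_pc_{\operatorname{lcm}(m,p)}(x)$ lies in $[e_m(x)/2,\,e_m(x)]$. We *accept* the estimate $c_m(x)$ if this quantity is at most $1/(2n)$. Accepted estimates are accurate enough, and every point with $e_m(x)\le1/(2n)$ is accepted. We try new moduli until all points are accepted.

The Las Vegas algorithm draws $m$ uniformly from the first $4\ell n$ primes. By (5) and Markov's inequality, each point is accepted with probability at least $1/2$. The expected number of trials is $O(\log n)$.

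For the deterministic algorithm let $k=\lceil1/\delta\rceil$ and $R=\lceil(4n)^{1/k}\rceil$, and let $P$ consist of the first $\ell R$ primes. Start with $m=1$. Then, $k$ times, replace $m$ by the number $\operatorname{lcm}(m,p)$, $p\in P$, that minimizes the sum of the estimates over the remaining points. This choice also minimizes the sum of the errors. By (5) the final average error is at most $1/(4n)$, so at least half of the remaining points are accepted. All moduli are $\tilde O(n)$, and a trial uses $\tilde O(n^\delta)$ convolutions. ∎

**Proposition 3.2.** *Let $\alpha,\beta$ be probability measures on the nonnegative integers with $O(n)$ atoms. Suppose that $\alpha*\beta$ is supported in $[0,W]$, where $1\le W=O(U)$. For $r\in\{0,1\}$, the values of $(\alpha*\beta)^{[r]}$ at $O(n)$ given points of $[0,W]$ can be computed within $W^r/n^{r+1}$ in time $\tilde O(n^{1+\delta})$.*

**Proof.** We have $\mathbf 1[u+v\le x]=1-\mathbf 1[u+v>x]$ and $(x-u-v)^+=(x-u-v)+(u+v-x)^+$. The means of $\alpha$ and $\beta$ can be computed exactly, so it suffices to estimate
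$$\sum_{u,v}\alpha(u)\beta(v)\,\mathbf 1[u+v>x]\,(u+v-x)^r.\tag{6}$$
Let $\ell$ be minimal with $2^\ell>W$. Write $y_j$ for the $j$th bit of $y$, and put $s_j=\lfloor x/2^j\rfloor-\lfloor u/2^j\rfloor-\lfloor v/2^j\rfloor$. Then $s_\ell=0$ and $s_j=2s_{j+1}+x_j-u_j-v_j$. Thus $s_{j+1}<0$ implies $s_j<0$, and $s_{j+1}>0$ implies $s_j\ge0$. Since $s_0=x-u-v$,
$$\mathbf 1[u+v>x]=\sum_{j=0}^{\ell-1}\mathbf 1[s_{j+1}=0]\;\mathbf 1[u_j+v_j>x_j].$$
When $s_{j+1}=0$ we have $u+v-x=\bar u+\bar v-\bar x$, where bars denote residues modulo $2^{j+1}$.

Fix $j$ and one of the at most three relevant values of $(u_j,v_j)$. Restrict $\alpha$ and $\beta$ accordingly, and push them forward under $y\mapsto\lfloor y/2^{j+1}\rfloor$. For $r=0$, the corresponding part of (6) is the value of their convolution at $\lfloor x/2^{j+1}\rfloor$. For $r=1$ it is a sum of three such values: one with $\alpha(u)$ weighted by $\bar u$, one with $\beta(v)$ weighted by $\bar v$, and one multiplied by $-\bar x$.

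Let $N=5\ell n$. If $2^{j+1}\ge W/N$, the pushed measures lie in $[0,N]$ and we convolve them exactly. Otherwise we apply Proposition 3.1 with parameter $N$. For $r=0$ the total error is at most $3\ell/N\le1/n$. For $r=1$ it is at most
$$\sum_{j:\,2^{j+1}<W/N}\frac{9\cdot2^{j+1}}N\le\frac{18W}{N^2}\le\frac W{n^2}.\qquad∎$$

Below, an *explicit* function is a piecewise affine function on $\mathbb Z$, stored as a sorted list of pieces. When $r=0$ its pieces are constant.

**Proposition 3.3.** *Let $\alpha,\beta$ be probability measures with $O(n)$ atoms on $[a,a+w]$ and $[a',a'+w']$, and let $W=w+w'=O(U)$. In time $\tilde O(n^{1+\delta})$ one can build an explicit function with $\tilde O(n)$ pieces that vanishes for $x<a+a'$ and is everywhere within $6W^r/n^{r+1}$ of $(\alpha*\beta)^{[r]}$.*

**Proof.** Assume $a=a'=0$. The case $W=0$ is trivial, and outside $[0,W]$ the function is known exactly.

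Let $G=(\alpha*\beta)^{[0]}$. Starting from $[0,W]$, we proceed in rounds. In each round we estimate $G$ within $1/n$ at the endpoints of the new intervals. We bisect a new interval $[y,y']$ if $y'>y+1$ and the estimate of $G(y')-G(y)$ exceeds $3/n$. Its true increment then exceeds $1/n$, so at most $n$ intervals are bisected in each of the $O(\log 2W)$ rounds. Every final interval has length 1 or increment at most $5/n$.

Add a grid of spacing $\max\{1,\lfloor W/n\rfloor\}$, and evaluate $(\alpha*\beta)^{[r]}$ at all the resulting points by Proposition 3.2. Between consecutive points use the left value if $r=0$, and linear interpolation if $r=1$. Interpolation contributes an error of at most $5W^r/n^{r+1}$, and evaluation at most $W^r/n^{r+1}$. ∎

**Theorem 3.4.** *Let $\mu,\nu$ be nonzero measures on $[-U,U]$ with $s$ atoms in total. Suppose that the leftmost atom of each carries at least a fraction $2^{-L}$ of its mass. For $r\in\{0,1\}$ and $0<\eta<1$, an explicit $(1+\eta)$-approximation of $(\mu*\nu)^{[r]}$ can be built in time $\tilde O(s+L^2\eta^{-1/(r+1)-\delta})$.*

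**Proof.** *Blocks.* Let $\mu_0$ be the leftmost atom of $\mu$. Moving to the right and splitting atoms where necessary, let $\mu_i$ consist of the next $2^{i-1}\|\mu_0\|$ units of mass. There are $O(L)$ such bands, of which the last may be incomplete.

Let $a_i$ be the leftmost point of $\mu_i$. Split $\mu_i$ into *blocks* by restricting it to $\{a_i\}$ and to the intervals $[a_i+2^l,a_i+2^{l+1})$, $l\ge0$. A band has at most $\ell=\lceil\log2U\rceil+2$ blocks. A block $\alpha$ lies in $[a_\alpha,a_\alpha+w_\alpha]$, where $(a_\alpha,w_\alpha)$ is $(a_i,0)$ or $(a_i+2^l,2^l)$.

For a block $\alpha$ of $\mu_i$, put $\alpha^-=\mu_{\max\{i-1,0\}}$. Then
$$\|\alpha\|\le2\|\alpha^-\|,\qquad\operatorname{supp}\alpha^-\subseteq(-\infty,a_\alpha-w_\alpha],\qquad\sum_\alpha\alpha^-\le2\ell\mu.\tag{7}$$
Decompose $\nu$ into blocks $\beta$ in the same way.

*Thinning.* Let $n=\lceil(384\ell^2/\eta)^{1/(r+1)}\rceil$, and take an $n$-net for each normalized block. Split every atom between its two neighboring net points so as to preserve its mean. This leaves $O(n)$ atoms. It replaces $\alpha^{[0]}$ by its average on each gap $[y,y')$, and $\alpha^{[1]}$ by its linear interpolant. Hence $\alpha^{[r]}$ changes by at most $\|\alpha\|w_\alpha^r/n^{r+1}$.

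*Pairs of blocks.* Apply Proposition 3.3 to each pair of thinned blocks, after normalizing, with $W=w_\alpha+w_\beta$. As an estimate of $(\alpha*\beta)^{[r]}(x)$ for the original blocks, the result is exact for $x<a_\alpha+a_\beta$. For $x\ge a_\alpha+a_\beta$, its error is at most
$$\frac{8\|\alpha\|\|\beta\|W^r}{n^{r+1}}\le\frac{32}{n^{r+1}}\,(\alpha^-*\beta^-)^{[r]}(x).$$
The inequality follows from (7), because all of $\alpha^-*\beta^-$ lies at or to the left of $x-W$.

Add the $\tilde O(L^2)$ estimates by sorting their breakpoints. By (7), the relative error of the sum is at most $128\ell^2/n^{r+1}\le\eta/3$ at every point. Dividing the sum by $1-\eta/3$ gives a $(1+\eta)$-approximation. ∎

### 3.1 Design and analysis of the approximation scheme

We use one standard fact [HKL+14], stated in this form in [Hal20, Prop. 4.5]. Consider a monotone nonnegative function on $[-U,U]$ whose positive values lie within a ratio $2^L$. For $1<K\le2$ it has a monotone step $K$-approximation with $O(L/\log K)$ steps, computable in time $O(L\log U/\log K)$.

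**Proof.** (of Theorem 1.2) Some optimal order lies in $[0,U]$. Let $K=1+\epsilon/7$, so that $K^3\le1+\epsilon$. Compute step $K$-approximations of $h$ and $F$, and write them as $\mu^{[0]}$ and $\nu^{[0]}$. (If $h\equiv0$ there is nothing to compute.)

Since $E\mu^{[0]}(x-D)=\sum_u\mu(u)F(x-u)$, the function $(\mu*\nu)^{[0]}$ is a $K^2$-approximation of $Eh(x-D)$ on $[0,U]$. The leftmost atoms of $\mu$ and $\nu$ carry at least a fraction $2^{-L-1}$ of the mass. Theorem 3.4 with $r=0$ therefore gives a step $K^3$-approximation of $Eh(x-D)$ in time $\tilde O(L^2/\epsilon^{1+\delta})$.

Treat $Eb(D-x)=Eb((-x)-(-D))$ in the same way, using the CDF of $-D$. Add the two results to a step $K$-approximation of $c$. Scan the steps of the sum, and return its minimum and a minimizer. ∎

## 4 Explicit stochastic convex DP

**Condition 1.** For each $t$ the following hold.

(i) $\mathcal S_t$ is an interval. $\mathcal A_t(I)=[\underline x_t(I),\overline x_t(I)]$ is nonempty, where $\underline x_t$ is convex, $\overline x_t$ is concave, and both are integer-valued.

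(ii) $D_t$ takes values in a known interval $\mathcal D_t$, and $\gamma$ is a bound on its CDF.

(iii) $f_t(I,x,d)=a_tI+b_tx+c_td$ with $a_t\in\mathbb Z$ and $b_t,c_t\in\{-1,0,1\}$. It lies in $\mathcal S_{t+1}$ for all feasible $(I,x)$ and all $d\in\mathcal D_t$.

(iv) $g_t(I,x,d)=g_t^I(f_t^I(I,d))+g_t^x(f_t^x(x,d))+g_t^u(f_t(I,x,d))$, where $f_t^I$ and $f_t^x$ are affine with integer coefficients. The functions $g_t^I,g_t^x,g_t^u$ and $g_{T+1}$ are convex with values in $[0,M]$, on intervals that contain all their possible arguments.

All these intervals and coefficients lie in $[-U,U]$.

This is the convex model of [Hal20, Cond. 7(iii)]. The integral convexity assumed there implies (i), because it makes $\underline x_t$ a maximum, and $\overline x_t$ a minimum, of integer affine functions.

If $G^I,G^x,H$ are convex, then so is
$$I\mapsto G^I(I)+\min_{x\in\mathcal A_t(I)}\{G^x(x)+H(a_tI+b_tx)\}\tag{8}$$
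(cf. [HKL+14, Prop. 9.1]). To see this, interpolate all the functions linearly. Minimizing over real $x$ gives a convex function of $I$. For integer $I$, the breakpoints in $x$ and the ends of the feasible interval are integers, so the real and integer minima agree. In particular every $z_t$ is convex.

**Remark.** Let $V_{\min}$ be the smallest positive cost value. A nonnegative convex function of $D_t$ with positive mean is positive at an extreme value of $D_t$, and that value has probability at least $\gamma$. By backward induction, $z^*>0$ implies $z^*\ge\gamma^TV_{\min}$. Scaling the costs by $1/(\gamma^TV_{\min})$ therefore makes (2) a relative guarantee with $L$ polynomial in the input size, and $z^*=0$ is recognized by $v<1$. Any better lower bound on $z^*$ gives a smaller $L$.

**Proposition 4.1.** *Let $\varphi$ be a positive convex function on a subinterval of $[-U,U]$, given by an oracle, with $\max\varphi/\min\varphi\le2^L$. Let $X\in[-U,U]$ have an explicit distribution with $s$ atoms, whose two extreme atoms have mass at least $2^{-L}$. For $0<\eta<1$, an explicit convex $(1+\eta)^3$-approximation of $y\mapsto E\varphi(y+X)$, on the interval where this is defined, can be built in time $\tilde O(s+L^2\eta^{-1/2-\delta})$ with $\tilde O(L\eta^{-1/2})$ oracle calls.*

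**Proof.** Find a minimizer $x^*$ of $\varphi$ by binary search. Let $\kappa=\eta\varphi(x^*)/(2U)$ and $\psi(x)=\varphi(x)+\kappa|x-x^*|$. Then $\psi$ is a $(1+\eta)$-approximation of $\varphi$. To the right of $x^*$, both $\psi$ and $\Delta\psi$ are nondecreasing, and $\kappa\le\Delta\psi\le2^L\varphi(x^*)+\kappa$.

Let $K=1+\sqrt\eta$. We choose knots by binary search, starting at $x^*$. The knot after $y$ is the largest $y'$ such that either $y'=y+1$, or
$$\psi(y')\le K\psi(y)\quad\text{and}\quad\Delta\psi(y'-1)\le K\Delta\psi(y).$$
Within every two steps, $\psi$ or $\Delta\psi$ grows by a factor $K$. So there are $\tilde O(L\eta^{-1/2})$ knots. If $y'>y+1$, the chord over $[y,y']$ exceeds $\psi$ by at most
$$\sqrt\eta\,(y'-y)\Delta\psi(y)\le\sqrt\eta\,(\psi(y')-\psi(y))\le\eta\psi(y).$$
Choose knots to the left of $x^*$ symmetrically.

The linear interpolant of $\psi$ is thus a $(1+\eta)^2$-approximation of $\varphi$. It equals $\varphi(x^*)+\mu_+^{[1]}(x)+\mu_-^{[1]}(-x)$, where the atoms of $\mu_\pm$ are the increments of the slope. If $\mu_\pm$ is nonzero, its leftmost atom has mass at least $\kappa$, which is a fraction $\Omega(\eta2^{-L}/U)$ of its total mass.

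Let $\nu_+$ and $\nu_-$ be the laws of $-X$ and $X$. The expectation of the interpolant at $y+X$ is
$$\varphi(x^*)+(\mu_+*\nu_+)^{[1]}(y)+(\mu_-*\nu_-)^{[1]}(-y).$$
Apply Theorem 3.4 with $r=1$ to both convolutions, and take the lower convex envelope of the sum. The envelope still lies above $E\varphi(y+X)$, since that function is convex. ∎

For the rest of the paper put $\epsilon_0=\epsilon/10$, and add $\epsilon_0/(3T+1)$ to each of the $3T+1$ univariate cost functions. From now on $g_t$ and $z_t$ refer to this shifted program. Every policy costs exactly $\epsilon_0$ more than before, so $z_1(I_1)=z^*+\epsilon_0$. The cost of any trajectory is at most $5TM$.

**Proposition 4.2.** *Suppose the distributions are given as lists of total length $s$. In time $\tilde O(s+L^2T(T/\epsilon)^{1/2+\delta})$ one can build a policy $\sigma$ and positive convex functions $\hat z_t\le e^{\epsilon_0}z_t$, each evaluable in time $\tilde O(1)$, such that $\hat z_{T+1}=g_{T+1}$ and*
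$$\hat z_t(I)\ge E\big[g_t(I,\sigma_t(I),D_t)+\hat z_{t+1}(f_t(I,\sigma_t(I),D_t))\big]\quad\text{for all }t,I.\tag{9}$$

**Proof.** Let $\eta=\epsilon_0/(3T)$. Given $\hat z_{t+1}$, use Proposition 4.1 to build convex $(1+\eta)^3$-approximations $G^I,G^x,H$ of
$$Eg_t^I(f_t^I(\cdot,D_t)),\qquad Eg_t^x(f_t^x(\cdot,D_t)),\qquad E(g_t^u+\hat z_{t+1})(\cdot+c_tD_t).$$
Let $\hat z_t$ be the function (8), and let $\sigma_t(I)$ be a minimizer in it. Both are evaluated by binary search.

The approximations are upper bounds, which gives (9). By (1) and induction, $\hat z_t\le(1+\eta)^{3(T+1-t)}z_t\le e^{\epsilon_0}z_t$. All functions passed to Proposition 4.1 have values in $[\epsilon_0/(3T+1),\,10TM]$. The logarithm of their range is therefore $\tilde O(L)$, and the time bound follows. ∎

**Proof.** (of Theorem 1.3(ii)) By (9), $\sigma$ costs at most $v=\hat z_1(I_1)\le e^{\epsilon_0}(z^*+\epsilon_0)$. This gives (2). ∎

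## 5 Implicit stochastic convex DP

### 5.1 Approximating a distribution via CDF queries

**Definition 5.1.** Random variables $D,D'$ with values in an interval $\mathcal D$ are *$\rho$-close* if every convex $\varphi:\mathcal D\to\mathbb R$ satisfies
$$|E\varphi(D)-E\varphi(D')|\le\rho\min\{E|\varphi(D)|,\ E|\varphi(D')|\}.$$

**Proposition 5.2.** *Let $D$ be given by a CDF oracle with bound $\gamma$, and let $0<\rho\le1/3$. An explicit distribution $D'$ that is $\rho$-close to $D$ can be built deterministically in time $\tilde O(L/\rho)$. With success probability $1-1/(3T)$, it can be built in time $\tilde O(L\rho^{-2/3})$. In both cases $\gamma$ is a bound on the CDF of $D'$.*

**Proof.** *Cells.* For $0<u<1$ let $Q(u)=\min\{y:F(y)\ge u\}$. Call the points $Q(2^{-i})$ and $Q(1-2^{-i})$, $i\ge1$, *anchors*. Once $2^{-i}<\gamma$ they are the extreme values of $D$. So there are $O(L)$ anchors, and binary search finds them.

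Cut the range of $D$ at the anchors. Keep bisecting every interval $[p,q]$ with $q-p\ge2$ whose distance from the nearest anchor is less than $2(q-p)$. Between two consecutive anchors only $O(1)$ intervals are bisected at each depth, so we obtain $O(L\log U)$ intervals. Those of length at least 2 are the *cells*.

We leave the mass at the endpoints of all intervals in place. Let $C=[p,q]$ be a cell of length $w_C$ with $\pi_C=\operatorname{Prob}(p<D<q)>0$. Let $\alpha$ be the law of $D$ given $p<D<q$. We replace $\alpha$ by a probability measure $\alpha'$ on $[p,q]$ with
$$|\alpha^{[1]}(y)-\alpha'^{[1]}(y)|\le\zeta w_C\quad\text{for all }y\in[p,q],\qquad\zeta=\rho/18.\tag{10}$$
This defines $D'$. Its extreme values are those of $D$ and lose no mass, so $\gamma$ remains a bound on the CDF.

*Achieving (10).* Find an $n$-net for $\alpha$ by binary search. For consecutive net points $y<y'$, choose $\xi\in[y,y')$ and let $\alpha'^{[0]}$ equal $\alpha^{[0]}(\xi)$ on $[y,y')$. Set $\alpha'^{[0]}(q)=1$. Then $|\alpha^{[0]}-\alpha'^{[0]}|\le1/n$, and the difference in (10) is a partial sum of $\alpha^{[0]}-\alpha'^{[0]}$. Deterministically, it suffices to take $\xi=y$ and $n=\lceil1/\zeta\rceil$.

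Alternatively, choose the points $\xi$ uniformly and independently. Every complete or partial gap contributes at most $w_C/n^2$ in absolute value to a partial sum. The contributions of the $O(n)$ complete gaps are independent with mean zero. By Hoeffding's inequality and a union bound, with probability $1-1/(3T)$ all partial sums in all cells are $\tilde O(w_Cn^{-3/2})$. So $n=\tilde O(\zeta^{-2/3})$ suffices.

*Error in one cell.* Let $\varphi$ be convex, and let $\lambda_C=\max\{\Delta\varphi(q-1),-\Delta\varphi(p)\}$ be its largest absolute slope on $C$. For $x\in C$,
$$\varphi(x)=\varphi(q)-\Delta\varphi(q-1)\,(q-x)^++\sum_{p<y<q}\big(\Delta\varphi(y)-\Delta\varphi(y-1)\big)(y-x)^+ .$$
The coefficients of the positive parts have absolute values summing to at most $3\lambda_C$. By (10),
$$|E\varphi(D)-E\varphi(D')|\le3\zeta\sum_C\pi_Cw_C\lambda_C.\tag{11}$$

*Summing over cells.* We claim that whenever $p<Q(u)<q$,
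$$w_C\lambda_C\le|\varphi(Q(u/2))|+|\varphi(Q(u))|+|\varphi(Q((1+u)/2))|.\tag{12}$$
Some number $1-2^{-i}$ lies between $u$ and $(1+u)/2$. The corresponding anchor lies to the right of $p$, and is at distance at least $2w_C$ from $C$. Hence $Q((1+u)/2)\ge q+2w_C$. If $\lambda_C=\Delta\varphi(q-1)$, convexity gives
$$\varphi(Q((1+u)/2))\ge\varphi(q)+2w_C\lambda_C\ge\varphi(Q(u))+w_C\lambda_C.$$
Likewise, some $2^{-i}$ lies between $u/2$ and $u$, so $Q(u/2)\le p-2w_C$. This settles the case $\lambda_C=-\Delta\varphi(p)$ in the same way, and proves (12).

For uniform $u$, the variable $Q(u)$ is distributed as $D$. Integrating (12) therefore gives $\sum_C\pi_Cw_C\lambda_C\le3E|\varphi(D)|$. With (11),
$$|E\varphi(D)-E\varphi(D')|\le\tfrac\rho2\,E|\varphi(D)|.\tag{13}$$
Finally, $|\varphi|=2\varphi^+-\varphi$ and $\varphi^+$ is convex. Applying (13) to $\varphi^+$ and to $\varphi$ gives $E|\varphi(D')|\ge(1-3\rho/2)E|\varphi(D)|\ge\frac12E|\varphi(D)|$. Together with (13), this shows that $D$ and $D'$ are $\rho$-close. ∎

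### 5.2 Propagation of errors

A change of distribution can move an expectation by a relative amount of order $\rho$. It can do so only if the function fluctuates, and then a slightly concave power of the function gains from Jensen's inequality. The net loss is quadratic in $\rho$.

**Proposition 5.3.** *Let $0<\theta\le1/2$, and let $D,D'$ be $\rho$-close with $\rho\le\theta/8$. Every positive convex $\varphi$ satisfies*
$$E\big[\varphi(D')^{1-\theta}\big]\le(1+2\rho^2/\theta)\,\big(E\varphi(D)\big)^{1-\theta}.$$

**Proof.** Normalize so that $E\varphi(D)=1$, and put $Y=\varphi(D')-1$. Closeness, applied to $\varphi-1$, gives $EY\le\rho E|Y|$.

For $-1<y\le1$, the second derivative of $(1+y)^{1-\theta}$ is at most $-\theta(1-\theta)/4$. For $y>1$ it is negative. Taylor's formula with integral remainder gives, for all $y>-1$,
$$(1+y)^{1-\theta}\le1+(1-\theta)\Big(y-\frac\theta8\min\{y^2,|y|\}\Big).$$
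Therefore
$$E(1+Y)^{1-\theta}\le1+(1-\theta)\,E\Big[\rho|Y|-\frac\theta8\min\{Y^2,|Y|\}\Big].$$
The bracket is at most $2\rho^2/\theta$ when $|Y|\le1$, and is nonpositive otherwise. ∎

Set
$$Z=40TM,\qquad\theta=\frac{\epsilon_0}{\ln(Z/\epsilon_0)},\qquad\rho=\frac{\theta}{8\sqrt T}.\tag{14}$$

**Proposition 5.4.** *Let $D_t$ and $D_t'$ be $\rho$-close for every $t$. Let a policy $\sigma$ and positive convex functions $\hat z_t$ with $\hat z_{T+1}=g_{T+1}$ satisfy (9) under $(D_t)$. Suppose that $g_t+\hat z_{t+1}\circ f_t\le Z/4$ always. Then the expected cost of $\sigma$ under $(D_t')$ is at most $e^{2\epsilon_0}\hat z_1(I_1)$.*

**Proof.** Let $\Psi(y)=Z^\theta y^{1-\theta}$. For $0<y\le Z/4$ we have $\Psi'(y)\ge(1-\theta)4^\theta\ge1$. Hence
$$g+\Psi(y)\le\Psi(g+y)\quad\text{whenever }g,y\ge0\text{ and }g+y\le Z/4.\tag{15}$$
Let $J_t$ be the cost-to-go of $\sigma$ under $(D_t')$, and let $\Gamma=1+2\rho^2/\theta$. We show by backward induction that
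$$J_t\le\Gamma^{T+1-t}\,\Psi(\hat z_t).$$
For $t=T+1$ this holds because $g_{T+1}\le Z$.

For the inductive step, fix $I$ and let $\varphi(d)=g_t(I,\sigma_t(I),d)+\hat z_{t+1}(f_t(I,\sigma_t(I),d))$. This function is positive and convex on $\mathcal D_t$. Then
$$J_t(I)\le\Gamma^{T-t}E\Psi(\varphi(D_t'))\le\Gamma^{T+1-t}\Psi(E\varphi(D_t))\le\Gamma^{T+1-t}\Psi(\hat z_t(I)).$$
The first inequality uses the induction hypothesis and (15). The second is Proposition 5.3, and the third is (9).

By (14), $\Gamma^T\le e^{\theta/32}\le e^{\epsilon_0}$. By (9) and the shift of the costs, $\hat z_1(I_1)\ge\epsilon_0$. So $\Psi(\hat z_1(I_1))\le(Z/\epsilon_0)^\theta\hat z_1(I_1)=e^{\epsilon_0}\hat z_1(I_1)$. ∎

### 5.3 FPTAS design and analysis

**Algorithm 1:** An approximation scheme for implicit stochastic convex DP.

1. Shift the costs as in Section 4, and set $\rho$ by (14).
2. For each $t$, build $D_t'$ that is $\rho$-close to $D_t$ by Proposition 5.2.
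3. Apply Proposition 4.2 to the DP with distributions $(D_t')$, obtaining $\sigma$ and $\hat z_t$.
4. Return $\sigma$ and $v=e^{2\epsilon_0}\hat z_1(I_1)$.

**Proof.** (of Theorems 1.1 and 1.3(i)) We first bound the error. Let $z_t'$ be the optimal cost-to-go under $(D_t')$. The true functions $z_t$ are convex and satisfy (9) under $(D_t)$ with an optimal policy. Proposition 5.4 gives $z_1'(I_1)\le e^{2\epsilon_0}z_1(I_1)$. Together with Proposition 4.2, this yields
$$v\le e^{3\epsilon_0}z_1'(I_1)\le e^{5\epsilon_0}(z^*+\epsilon_0)\le z^*+\epsilon\max\{z^*,1\}.$$
The computed $\sigma$ and $\hat z_t$ satisfy (9) under $(D_t')$, and $g_t+\hat z_{t+1}\circ f_t\le e^{\epsilon_0}\cdot5TM\le Z/4$. Closeness is symmetric, so Proposition 5.4 also applies with the two families exchanged. It shows that the true expected cost of $\sigma$ is at most $v$. In particular $v\ge z^*$.

We now bound the time. By (14), $1/\rho=\tilde O(L\sqrt T/\epsilon)$. With the deterministic construction, step 2 takes time $\tilde O(L^2T^{3/2}/\epsilon)$, and this also bounds the total length of the lists. Step 3 takes time $\tilde O(L^2T(T/\epsilon)^{1/2+\delta})$ beyond reading the lists, and makes $\tilde O(LT^{3/2}\epsilon^{-1/2})$ oracle calls. Since $\delta\le1/2$, Theorem 1.1 follows.

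With the randomized construction, step 2 succeeds in all periods with probability at least $2/3$ and takes time $\tilde O(L^{5/3}T^{4/3}\epsilon^{-2/3})$. Running step 3 with $\delta=0$ gives Theorem 1.3(i). ∎

## 6 Concluding remarks

For error-free algorithms, solving a convex DP or an NNV costs essentially no more than reading the part of the input that must be read. For monotone DPs with linear transitions, Theorem 1.4(iii) shows that the quadratic dependence on $1/\epsilon$ in [Hal20] is already optimal.

We have not optimized the hidden logarithmic factors. They are larger than those in [Hal20], so our improvements are asymptotic.

Three questions remain open.

1. Our deterministic time bounds lose $\delta$ in an exponent, and the loss comes only from Proposition 3.1. Can it be removed?
2. For Monte Carlo algorithms we determine the exponent of $1/\epsilon$ but not that of $T$. Up to logarithms, the number of CDF queries needed lies between $T\epsilon^{-2/3}$ and $T^{4/3}\epsilon^{-2/3}$.
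3. The lower bounds for convex DPs concern the optimal value. A near-optimal policy alone may need fewer queries, as it does in the linear newsvendor problem.
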